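\documentclass[reqno,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}[Proposition]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbf{R}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Hr}{\mathcal{H}}
\newcommand{\Cr}{\mathcal{C}}
\newcommand{\un}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Optimal weak error expansions for nested Monte Carlo\\ with a non-smooth payoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the bias of the nested Monte Carlo approximation of $\E[f(\E[F(Y,Z)|Y])]$ with $1/h$ inner samples, when $f$ is an indicator function. Weighted multilevel estimators need an expansion of this bias in powers of $h$. Giorgi, Lemaire and Pag\`es obtained one under an assumption on the joint law of the conditional expectation and the inner error. We dispense with this assumption. For non-degenerate noise with all moments, we give a necessary and sufficient condition for the expansion to hold at every order. For each real $s>1$, we then prove an expansion with remainder $O(h^s)$ from conditions on a single inner sample, involving $2s-1$ derivatives and $s+1$ inner moments. These exponents are optimal. Total variation, densities and integer-valued samples are also covered.
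\end{abstract}

\noindent\emph{Keywords:} Nested Monte Carlo; Weak error expansion; Weighted Multilevel Monte Carlo; Cram\'er condition.

\noindent\emph{MSC 2020:} primary 65C05; secondary 60F05.

\section{Introduction}

Nested simulation replaces a conditional expectation $X_0=\E[F(Y,Z)|Y]$, where $Y$ and $Z$ are independent, by an average $X_h$ of $K=1/h$ inner samples. In risk management the quantity of interest is often a loss probability $\PP(X_0\le x)$. The payoff is then an indicator function, and a Taylor expansion of the payoff says nothing about the bias.

The form of this bias determines which estimators can be used. The Multilevel Monte Carlo method of Giles~\cite{Gi08} needs only its order of magnitude. The weighted (Richardson--Romberg) method of Lemaire and Pag\`es~\cite{LePa17} needs an expansion
\begin{equation}\label{WE}\tag{$WE_{1,R}$}
\PP(X_h\le x)=\PP(X_0\le x)+\sum_{r=1}^R c_r(x)h^r+o(h^R).
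\end{equation}
Indeed, let $\mathbf w_1,\dots,\mathbf w_{R+1}$ solve $\sum_j\mathbf w_jj^{-r}=\un_{\{r=0\}}$ for $0\le r\le R$. If the remainder in~\eqref{WE} is $O(h^s)$, the bounded variable $\sum_j\mathbf w_j\un_{\{X_{h/j}\le x\}}$ has bias $O(h^s)$. A root mean square error $\varepsilon$ then costs $O(\varepsilon^{-2-1/s})$ samples instead of $O(\varepsilon^{-3})$, even before the levels are optimized.

The case $R=1$ goes back to Lee~\cite{Le98} and to Gordy and Juneja~\cite{GoJu10}, whose assumptions on the joint density of $X_0$ and of the error $\Delta_h=X_h-X_0$ are still in use (see~\cite{XuWa26}). Jochmans and Weidner~\cite{JoWe24} obtained the first order term for a location-scale noise, and expansions of low order underlie the jackknife estimators of~\cite{LiZhLu24}. For arbitrary $R$, the closest result is that of Giorgi, Lemaire and Pag\`es~\cite[Proposition~5.1]{GiLePa20}, to which recent work on weighted estimators refers~\cite{BCLPT25}. It gives the remainder $O(h^{R+1/2})$ when $F(Y,Z)\in L^{2R+1}$ and, among other conditions,
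\begin{equation}\label{GLP}
\sup_{h,x,v}\big|\partial_x^{2R+1}f_{X_0|\Delta_h=v}(x)\big|<+\infty .
\end{equation}
This condition involves all sample sizes at once. We shall see that it fails for a call option, and for a smooth Gaussian model with non-constant variance.

Our first aim is to find out when the expansion holds. For a non-degenerate noise with all moments, Proposition~\ref{prop:I} shows that the supremum of the attainable orders is exactly half the smoothness exponent of the \emph{marginal} distribution functions of the $X_h$. Proposition~\ref{prop:II} turns this into a criterion on one inner sample. In particular, for a one-factor model under a uniform Cram\'er condition, the expansion holds at every order if and only if the density of $X_0$ and all the conditional cumulants are $C^\infty$.

Our second aim, and our main result, is the optimal statement at a given order (Proposition~\ref{prop:III}). Assuming only regularity of the law of one inner sample, it gives the following exponents for $R\ge1$.
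\begin{center}
\begin{tabular}{lccc}
 & derivatives & inner moments & remainder\\ \hline
\cite[Proposition~5.1]{GiLePa20} & $2R+1$ & $2R+1$ & $h^{R+1/2}$\\
Proposition~\ref{prop:III}, any real $s>1$ & $2s-1$ & $s+1$ & $h^s$\\
\quad with $s=R+1/2$ & $2R$ & $R+3/2$ & $h^{R+1/2}$\\
\quad with $s=R+1$ & $2R+1$ & $R+2$ & $h^{R+1}$
\end{tabular}
\end{center}
We also ask that the conditional standard deviation lie in $L^{2s}$. None of the exponents can be improved (Proposition~\ref{prop:opt}). With one more derivative, the expansion extends to all bounded Borel payoffs and to densities, under suitable conditions on the noise. For integer-valued samples \eqref{WE} is false in general, and Proposition~\ref{prop:IV} gives the expansion that replaces it.

When~\eqref{GLP} holds and all moments are finite, Proposition~\ref{prop:I} contains and sharpens the expansion of the distribution function in~\cite{GiLePa20}. With finitely many moments, we do not claim that~\eqref{GLP} implies the assumptions of Proposition~\ref{prop:III}. Nor do we study the growth of $c_R$ in $R$, which matters when the depth of the estimator tends to infinity.

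The idea that an expansion can be equivalent to smoothness of the approximating laws is due to Bickel and Robinson~\cite{BiRo82}, for Edgeworth expansions. Balancing such smoothness against an error bound for smooth test functions is the interpolation principle of Bally and Caramellino~\cite{BaCa17}. Lemma~\ref{lem:block} adapts a standard estimate for symbols of limited regularity~\cite{Ta91}, and the periodic terms of Proposition~\ref{prop:IV} are analogues of those of Esseen~\cite{Es45} for lattice sums.

Section~\ref{sec:frame} sets the notation and Section~\ref{sec:tools} collects the tools. Section~\ref{sec:iff} contains the necessary and sufficient conditions. Section~\ref{sec:finite} deals with finite regularity, examples and optimality.

\section{The nested framework}\label{sec:frame}

Let $Y$ and $Z$ be independent, with $Y$ valued in $\R^d$, and let $F$ be a real Borel function with $\Xi=F(Y,Z)\in L^2$. Put $\phi_0(y)=\E[F(y,Z)]$. Fix $K_0\in\N^*$ and $\Hr=\{1/K:K\in K_0\N^*\}$. Throughout, $h=1/K\in\Hr$, and
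\[
X_0=\phi_0(Y),\qquad X_h=\frac1K\sum_{k=1}^KF(Y,Z_k),\qquad \Delta_h=X_h-X_0,\qquad D=\Xi-X_0,
\]
where the $Z_k$ are independent copies of $Z$, independent of $Y$. We write $F_X$ and $f_X$ for the distribution function and the density of a variable $X$. Let $\nu_y$ be the law of $F(y,Z)-\phi_0(y)$, with characteristic function $\varphi_y$, cumulants $\kappa_j(y)$ and variance $\sigma^2(y)=\kappa_2(y)$. Then
\begin{equation}\label{eq:cf}
\E\big[e^{itX_h}\,\big|\,Y\big]=e^{itX_0}\varphi_Y(ht)^K .
\end{equation}

Here are two models in which~\eqref{GLP} fails for every $R$. In both, $Y$ and $Z$ are standard Gaussian. If $F(y,z)=(e^{y+z}-1)_+$, then $\PP(X_h=0)>0$, so $(X_0,\Delta_h)$ has no density. If $F(y,z)=y+\sigma(y)z$ with $\sigma^2(y)=1+e^{-y^2}$, then $f_{X_0|\Delta_h=v}(x)$ is proportional to
\[
\sigma(x)^{-1}\exp\Big(-\frac{x^2}2-\frac{v^2}{2h\sigma^2(x)}\Big),
\]
and it concentrates at $x=0$ as $v\to\infty$. This excludes~\eqref{GLP}, because probability densities with a common bound on a derivative of some order are uniformly bounded. Both models have expansions of every order (see Subsection~\ref{sec:ex}).

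\section{Preliminary results}\label{sec:tools}

For a centred law with moments $\mu_j$ and cumulants $\kappa_j$, define $b_{r,\ell}$ by the identity of formal series
\begin{equation}\label{eq:b}
\Big(1+\sum_{j\ge2}\mu_j\frac{(hz)^j}{j!}\Big)^{1/h}=\exp\Big(\sum_{j\ge2}\kappa_j\frac{h^{j-1}z^j}{j!}\Big)=\sum_{r,\ell\ge0}b_{r,\ell}\,h^rz^\ell .
\end{equation}
Up to normalization, these are the Bell polynomials used in~\cite{GiLePa20}. We have $b_{0,0}=1$, and the other coefficients vanish unless $r+1\le\ell\le2r$. Moreover $b_{r,r+1}=\kappa_{r+1}/(r+1)!$, while $b_{r,\ell}$ is a polynomial in $\kappa_2,\dots,\kappa_r$ for $\ell\ge r+2$. We write $b_{r,\ell}(y)$ when the law is $\nu_y$. The coefficients of our expansions are
\begin{equation}\label{eq:c}
c_0=F_{X_0},\qquad c_r=\sum_{\ell=r+1}^{2r}(-1)^\ell\,\partial^{\ell-1}q_{r,\ell},\qquad q_{r,\ell}(\mathrm dx)=\E\big[b_{r,\ell}(Y);\,X_0\in\mathrm dx\big].
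\end{equation}
They are defined as distributions wherever the $q_{r,\ell}$ are locally finite. For instance $c_1=\frac12\big(f_{X_0}\E[\sigma^2(Y)|X_0=\cdot\,]\big)'$ is the coefficient of~\cite{GoJu10}. The first lemma is a quantitative form of the Taylor expansion of~\cite{GiLePa20}.

\begin{Lemma}[Smooth test functions]\label{lem:smooth}
Let $N\in\N^*$ and $D\in L^{2N}$. There is a constant $C$ such that, for $T\ge1$ and smooth $g$ with $\|g^{(j)}\|_\infty\le T^j$ for $0\le j\le2N$,
\[
\Big|\E[g(X_h)]-\sum_{r<N}h^r\sum_\ell\E\big[b_{r,\ell}(Y)g^{(\ell)}(X_0)\big]\Big|\le C(hT^2)^N .
\]
\end{Lemma}

\begin{proof}
By~\eqref{eq:b}, $\E[\Delta_h^\ell|Y]=\ell!\sum_rb_{r,\ell}(Y)h^r$ for $\ell\le2N$, and Jensen's inequality gives $|b_{r,\ell}(Y)|\le C\,\E[|D|^\ell|Y]$. In particular $\E[\Delta_h^{2N}]\le Ch^N$. Expand $g(X_0+\Delta_h)$ to order $2N-1$. The remainder contributes $O(h^NT^{2N})$, and so do the terms with $r\ge N$. All terms with $r<N$ are present, since for them $\ell\le2N-2$.
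\end{proof}

Inverting a Vandermonde matrix gives, for any numbers $a_r$ and any $h>0$,
\begin{equation}\label{eq:V}
\max_{r<N}|a_r|h^r\le C_N\max_{1\le j\le N}\Big|\sum_{r<N}a_r(h/j)^r\Big| .
\end{equation}

For independent copies $\xi_k$ of a centred variable $\xi$, $p\ge2$ and $u>0$, the Fuk--Nagaev inequality~\cite[Corollary~1.8]{Na79} reads
\[
\PP\big(|\xi_1+\dots+\xi_K|\ge u\big)\le C_pK\,\E[|\xi|^p]\,u^{-p}+2\exp\big(-u^2/(C_pK\,\E[\xi^2])\big).
\]
Apply it conditionally on $Y$ with $p=s+1$, and use $e^{-z}\le Cz^{-s}$. For $s\ge1$ and $\delta>0$ we get
\begin{equation}\label{eq:tail}
\PP(|\Delta_h|\ge\delta)\le C_{s,\delta}\,h^s\big(\E[|D|^{s+1}]+\E[\sigma(Y)^{2s}]\big).
\end{equation}

For $m>0$, write $m=k+\alpha$ with $k\in\N$ and $0<\alpha\le1$. We denote by $\Cr^m(J)$ the algebra of functions on the interval $J$ whose derivatives up to order $k$ are bounded and whose $k$-th derivative is $\alpha$-H\"older. Thus for an integer $m$ the derivative of order $m-1$ is Lipschitz. We set $\Cr^m=\Cr^m(\R)$.

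The Fourier transform is $\widehat u(t)=\int e^{itx}u(\mathrm dx)$. Fix an even smooth $\chi:\R\to[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Let $S_T$ be the Fourier multiplier $\chi(t/T)$. For dyadic $T\in\{1,2,4,\dots\}$ put $P_1=S_1$ and $P_T=S_T-S_{T/2}$ if $T\ge2$. All sums over $T$ are dyadic. The multiplier $\eta_T$ of $P_T$ is supported in $\Gamma_T$, where $\Gamma_1=[-2,2]$ and $\Gamma_T=\{T/2\le|t|\le2T\}$ for $T\ge2$.

We use the following standard facts (see~\cite[Chapter~2]{BaChDa11}). For $T\ge1/2$,
\begin{equation}\label{eq:LP}
\|u-S_Tu\|_\infty\le CT^{-m}\|u\|_{\Cr^m},\qquad\|\partial^jS_Tu\|_\infty\le CT^{(j-m)_+}\|u\|_{\Cr^m}.
\end{equation}
The kernel of $S_1$ is a Schwartz function. Hence, if $u$ vanishes outside an interval $J$ of length at most $2$, these bounds hold at each point $x$ with the extra factor $(1+\dist(x,J))^{-2}$, and therefore also in $L^1$. Finally, if $\widehat u$ is supported in $[-2T,2T]$, Bernstein's inequalities give $\|u^{(j)}\|_p\le CT^j\|u\|_p$ for $p\in\{1,\infty\}$, and $\|u\|_{\Cr^m}\le CT^m\|u\|_\infty$.

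\begin{Lemma}[High frequencies]\label{lem:esseen}
Let $\Pi$ be a positive measure of mass at most $1$, with distribution function $H$. For every $T>0$,
\[
\|H-S_TH\|_\infty\le C\sup_{|t|\ge T}|\widehat\Pi(t)|^{1/2}.
\]
\end{Lemma}

\begin{proof}
The function $G=S_TH$ has bounded variation and the same limits as $H$ at $\pm\infty$, and $\|G'\|_\infty\le CT$. Esseen's inequality~\cite[Chapter~V, Theorem~2]{Pe75} gives, for all $V>0$,
\[
\|H-G\|_\infty\le C\int_{-V}^V\frac{|\widehat\Pi(t)|\,(1-\chi(t/T))}{|t|}\dd t+C\,\frac{\|G'\|_\infty}V .
\]
If $|\widehat\Pi|\le\epsilon\le1$ on $\{|t|\ge T\}$, take $V=T/\epsilon$. The bound is then at most $C\epsilon\log(e/\epsilon)\le C'\sqrt\epsilon$.
\end{proof}

\section{Indicator function: necessary and sufficient conditions}\label{sec:iff}

Let $\zeta$ be a smooth function, bounded together with all its derivatives, and put $U_h=\zeta F_{X_h}$. The choice $\zeta=1$ gives statements that are uniform on $\R$, and a compactly supported $\zeta$ gives local ones. For $s,m>0$ consider the properties
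\begin{align}
&\Big\|U_h-\sum_{0\le r<s}a_rh^r\Big\|_\infty=O(h^s)\quad\text{for some functions }a_r,\label{Es}\tag{$E_s$}\\
&\|U_h-G_h\|_\infty=O(h^{m/2})\quad\text{for some family $(G_h)_{h\in\Hr}$ bounded in }\Cr^m.\label{Sm}\tag{$S_m$}
\end{align}
The $a_r$ are Borel functions, being successive pointwise limits, and they are bounded by~\eqref{eq:V}. Each property therefore becomes weaker as its index decreases. Note that~\eqref{Sm} allows $X_h$ to have atoms.

\subsection{Weak error and marginal laws}

\begin{Proposition}[Bias error (I): characterization]\label{prop:I}
$(a)$ Let $N\in\N^*$. If $D\in L^{2N}$ and~\eqref{Sm} holds, then~\eqref{Es} holds for every $s<(2/m+1/N)^{-1}$, with continuous coefficients $a_r=\zeta c_r$.

\noindent$(b)$ Assume that $D$ and $1/\sigma(Y)$ have finite moments of all orders. If~\eqref{Es} holds, then~\eqref{Sm} holds for every $m<2s$. Moreover $\zeta c_r\in\Cr^m$ whenever $0<m<2(s-r)$.

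\noindent Consequently, under the moment assumptions of $(b)$,
\[
\sup\{s:\text{\eqref{Es} holds}\}=\tfrac12\sup\{m:\text{\eqref{Sm} holds}\}\in[0,+\infty].
\]
\end{Proposition}

\begin{proof}
In each part we choose an exponent $\alpha>0$ and set $h_T=1/(K_0\lceil T^\alpha\rceil)$ for dyadic $T$. Given $h\in\Hr$, let $T_*$ be the largest $T$ with $h\le h_T$, so that $h\asymp h_{T_*}\asymp T_*^{-\alpha}$.

$(a)$ Increasing $s$ slightly and then lowering $m$, we may assume that $s\notin\N$ and $1/s=2/m+1/N$. Put $R=\lfloor s\rfloor$ and $\alpha=m/s=2+m/N$. Then $R+1\le N$, $s<m/2$, and
\[
h_T^s\asymp T^{-m}\asymp(h_TT^2)^N .
\]
Let $k_T$ be the kernel of $P_T$. We have $P_TU_h(x)=\E[g(X_h)]$ with $g(v)=\int_v^\infty k_T(x-u)\zeta(u)\dd u$, and $\|g^{(j)}\|_\infty\le C_jT^j$. Lemma~\ref{lem:smooth} provides continuous functions $a_{r,T}$, independent of $h$, such that
\begin{equation}\label{eq:blockexp}
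\Big\|P_TU_h-\sum_{r<N}a_{r,T}h^r\Big\|_\infty\le C(hT^2)^N .
\end{equation}
For $h\le h_T$, \eqref{Sm} and~\eqref{eq:LP} give $\|P_TU_h\|_\infty\le C(T^{-m}+h^{m/2})\le Ch_T^s$. Using this at the nodes $h_T/j\in\Hr$, we deduce from~\eqref{eq:V} that
\begin{equation}\label{eq:arT}
\|a_{r,T}\|_\infty\le Ch_T^{s-r},\qquad r<N .
\end{equation}
Thus $a_r=\sum_Ta_{r,T}$ converges uniformly for $r\le R$. Now write
\[
U_h-\sum_{r\le R}a_rh^r=(U_h-S_{T_*}U_h)+\sum_{T\le T_*}\Big(P_TU_h-\sum_{r\le R}a_{r,T}h^r\Big)-\sum_{T>T_*}\sum_{r\le R}a_{r,T}h^r .
\]
The first term is $O(T_*^{-m}+h^{m/2})=O(h^s)$. By~\eqref{eq:blockexp} and~\eqref{eq:arT}, the general term of the second is $O(h^{R+1}h_T^{s-R-1})$, and that of the third is $O(h^rh_T^{s-r})$. As $R<s<R+1$, both geometric sums are $O(h^s)$. This proves~\eqref{Es}.

To identify the coefficients, take $\psi\in C_c^\infty(\R)$. Then $\int\psi U_h=\E[g(X_h)]$ with $g(v)=\int_v^\infty\psi\zeta$. Lemma~\ref{lem:smooth} and the uniqueness of asymptotic expansions give $a_r=\zeta c_r$ as distributions.

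$(b)$ The last argument again shows that $a_r=\zeta c_r$ as distributions. Let $\beta(y)$ be the third absolute moment of $\nu_y$. If $|\theta|\le\sigma^2(y)/\beta(y)$, Taylor's formula gives $|\varphi_y(\theta)|\le1-\sigma^2(y)\theta^2/3$. Hence, by~\eqref{eq:cf}, for every $n$,
\[
\big|\E[e^{itX_h}]\big|\le\E\big[e^{-ht^2\sigma^2(Y)/3}\big]+\PP\big(\beta(Y)|ht|>\sigma^2(Y)\big)\le C_n\big((ht^2)^{-n}+|ht|^n\big).
\]
Fix $\alpha\in(1,2)$, and let $T\ge16$ and $h=h_T/j$ with $1\le j\le\lceil s\rceil$. On $\{T/8\le|t|\le8T\}$ this bound decays faster than any power of $T$. So does the uniform norm of $\widetilde F=(S_{4T}-S_{T/8})F_{X_h}$. Comparing Fourier supports, we have
\[
P_TU_h=P_T\big(\widetilde F\,S_{T/16}\zeta\big)+P_T\big(F_{X_h}(\zeta-S_{T/16}\zeta)\big).
\]
Therefore $\|P_TU_h\|_\infty=O(T^{-n})$ for every $n$ at these nodes. Apply $P_T$ to~\eqref{Es} and use~\eqref{eq:V}. We obtain $\|P_Ta_r\|_\infty\le Ch_T^{s-r}$ for $r<s$, a bound which is trivial for $T<16$.

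By Bernstein's inequality, $\sum_TP_Ta_r$ converges in $\Cr^m$ for $m<\alpha(s-r)$, and its sum equals $a_r$ almost everywhere. Put $G_h=\sum_{r<s}h^rS_{T_*}a_r$. Then $|U_h-G_h|\le Ch^s$ almost everywhere, hence everywhere by right continuity. Also
\[
\|G_h\|_{\Cr^m}\le C\sum_{T\le T_*}T^m\sum_{r<s}h^rh_T^{s-r}\le C\sum_TT^{m-\alpha s},
\]
which is finite for $m<\alpha s$. Since $\alpha$ can be taken arbitrarily close to $2$, the proof is complete.
\end{proof}

Under~\eqref{GLP}, the formula $f_{X_h}(x)=\int f_{X_0|\Delta_h=v}(x-v)\,\PP(\Delta_h\in\mathrm dv)$ shows that $(F_{X_h})$ is bounded in $\Cr^{2R+2}$. If $D$ has all moments, part $(a)$ therefore improves the remainder $O(h^{R+1/2})$ of~\cite{GiLePa20} to $O(h^s)$ for every $s<R+1$.

\subsection{Weak error and conditional cumulants}

Let $I$ be an open interval. We say that the \emph{full expansion} holds on $I$ if~\eqref{Es} holds for all $s$ and all $\zeta\in C_c^\infty(I)$.

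\begin{Proposition}[Bias error (II): all orders]\label{prop:II}
Assume that $D$ has all moments. Assume also that there are positive constants $c$ and $C_j$ such that, almost surely on $\{X_0\in I\}$,
\[
\E[|D|^j|Y]\le C_j\quad(j\ge1),\qquad|\varphi_Y(\theta)|\le e^{-c\min(\theta^2,1)}\quad(\theta\in\R).
\]
$(a)$ Suppose that, for all $k\ge2$ and $\Phi\in C^\infty(\R^{k-1})$, the measure $\E[\Phi(\kappa_2(Y),\dots,\kappa_k(Y));X_0\in\mathrm dx]$ has a $C^\infty$ density $q_\Phi$ on $I$. Then the full expansion holds on $I$.

\noindent$(b)$ Suppose that $\kappa_j(Y)=\bar\kappa_j(X_0)$ on $\{X_0\in I\}$ for all $j$, as is the case when $\phi_0$ is injective. Suppose that $X_0$ has a density on $I$ which is locally bounded away from $0$. Then the full expansion holds on $I$ if and only if $f_{X_0}$ and all the $\bar\kappa_j$ have $C^\infty$ versions on $I$.
\end{Proposition}

\begin{proof}
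$(a)$ Fix $\zeta\in C_c^\infty(I)$. Choose $\omega\in C_c^\infty(I)$ with values in $[0,1]$, equal to $1$ near the convex hull of the support of $\zeta$. Let $\Pi_h=\E[\omega(X_0);X_h\in\cdot\,]$, with distribution function $H_h$. By~\eqref{eq:tail} there is a constant $A$ such that $\|U_h-\zeta(H_h+A)\|_\infty=O(h^n)$ for all $n$.

Put $T=h^{-3/5}$. For $|t|\ge T$, \eqref{eq:cf} gives $|\widehat\Pi_h(t)|\le\exp(-ch^{-1/5})$. Lemma~\ref{lem:esseen} then gives $\|H_h-S_TH_h\|_\infty=O(h^n)$ for all $n$. By Proposition~\ref{prop:I}$(a)$, it remains to bound $S_TH_h$ in every $\Cr^m$ for small $h$.

On $\{X_0\in I\}$ we have $\kappa_2(Y)\ge2c$, so $(\kappa_2,\dots,\kappa_k)(Y)$ stays in a compact subset of $\{\kappa_2>0\}$. Let $\vartheta$ be a smooth function, equal to $1$ on this subset and compactly supported in $\{\kappa_2>0\}$. For $|t|\le2T$ define
\[
\Phi_{h,t}(\kappa_2,\dots,\kappa_k)=\vartheta(\kappa_2,\dots,\kappa_k)\exp\Big(\sum_{j=2}^k\kappa_j\frac{h^{j-1}(it)^j}{j!}\Big).
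\]
This family is bounded in $C^\infty(\R^{k-1})$. Indeed $h^{j-1}|t|^j$ is bounded for $j\ge3$, and the powers of $ht^2$ produced by differentiation are absorbed by $e^{-\kappa_2ht^2/2}$.

The linear map $\Phi\mapsto q_\Phi$ from $C^\infty(\R^{k-1})$ to $C^\infty(I)$ has a closed graph, since it is continuous with values in distributions. Both spaces are Fr\'echet spaces, so the map is continuous. Hence each derivative of $\omega q_{\Phi_{h,t}}$ is bounded uniformly in $h$ and $t$. Expanding $\log\varphi_Y(ht)$ to order $k$ and integrating by parts, we obtain for $|t|\le2T$
\[
|\widehat\Pi_h(t)|\le\Big|\int e^{itx}\omega(x)q_{\Phi_{h,t}}(x)\dd x\Big|+Ch^kT^{k+1}\le C(1+|t|)^{-n}+Ch^{(2k-3)/5}.
\]
If $2k-3\ge3n$, the right-hand side is at most $C(1+|t|)^{-n}$. As $n$ is arbitrary, the required bounds follow by Fourier inversion.

$(b)$ Sufficiency follows from $(a)$. For necessity, replace the noise by a standard Gaussian one on $\{X_0\notin I\}$. By~\eqref{eq:tail}, this changes $U_h$ by $O(h^n)$ for all $n$, and it does not change the $c_r$ on $I$. Now $1/\sigma(Y)$ is bounded, so Proposition~\ref{prop:I}$(b)$ shows that every $c_r$ is $C^\infty$ on $I$. In particular $f_{X_0}=c_0'$ is smooth and positive. If $\bar\kappa_2,\dots,\bar\kappa_r$ are smooth, then~\eqref{eq:c} shows that $\partial^r(f_{X_0}\bar\kappa_{r+1})$ is smooth, and so is $\bar\kappa_{r+1}$. We conclude by induction on $r\ge1$.
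\end{proof}

\section{Non-smooth payoff and finite regularity}\label{sec:finite}

In this section $s>1$ is real and $R=\lceil s\rceil-1$, so that $R<s\le R+1$.

\subsection{Assumptions and Fourier estimates}

We cut the model into one-dimensional pieces parametrized by the value $x$ of $X_0$. In applications these are curves transversal to the level sets of $\phi_0$ (see Subsection~\ref{sec:ex}).

Let $m>1$. A \emph{patch of size $\Lambda\ge1$} consists of:
\begin{itemize}
\item a compact interval $J$ of length at most $1$, and a function $p\ge0$ vanishing outside $J$, with $\|p\|_{\Cr^m}\le1$;
\item centred probability laws $(\nu^x)_{x\in J}$, with moments $\mu_j(x)$, $j\le R+1$, and characteristic functions
\[
\varphi(x,\theta)=1+\sum_{j=2}^{R+1}\mu_j(x)\frac{(i\theta)^j}{j!}+\varrho(x,\theta),
\]
such that, for $|\theta|\le2$ and $k=0,1,2$,
\begin{equation}\label{eq:patch}
\|\mu_j\|_{\Cr^m(J)}\le\Lambda,\qquad\|\partial_\theta^k\varrho(\cdot,\theta)\|_{\Cr^m(J)}\le\Lambda|\theta|^{s+1-k}.
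\end{equation}
\end{itemize}
When $\nu^x$ does not depend on $x$, a finite moment of order $s+1$ is enough for~\eqref{eq:patch}.

\medskip
\noindent\textbf{Assumption $(H_{s,m})$ on an open interval $I$.} \emph{We have $D\in L^{s+1}$ and $\sigma(Y)\in L^{2s}$. There are a Borel function $\omega:\R^d\to[0,1]$ with $\omega(Y)=1$ on $\{X_0\in I\}$, a finite measure space $(W,\lambda)$, and a measurable family of patches indexed by $w\in W$, with $\int\Lambda_w^n\,\lambda(\mathrm dw)<+\infty$ for all $n$, such that for every measurable $\Psi\ge0$}
\begin{equation}\label{eq:H}
\E\big[\omega(Y)\Psi(X_0,\nu_Y)\big]=\int_W\int_{J_w}\Psi(x,\nu_w^x)\,p_w(x)\dd x\,\lambda(\mathrm dw).
\end{equation}

Lattice effects must be excluded or accounted for, so we distinguish several types of patches. Each condition is required for all $x\in J$.
\begin{itemize}
\item[(C)] \emph{Cram\'er:} $|\varphi(x,\theta)|\le\exp(-\min(\theta^2,1)/\Lambda)$ for all $\theta\in\R$.
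\item[(A)] \emph{Absolutely continuous part:} (C) holds, and $\nu^x$ dominates a measure $g(v)\dd v$, which may depend on $x$, with $0\le g\le1$ and $\int g\ge1/\Lambda$.
\item[(B)] \emph{Bounded density:} (C) holds, and $\nu^x$ has a density bounded by $\Lambda$.
\item[(P)] \emph{Pathwise smooth:} $\nu^x$ is the law of $\xi(x)$, where $\xi$ is a random function with $n=\lceil m\rceil+2$ continuous derivatives and $\E\big[\|\xi\|_{\Cr^n(J)}^{2n}\big]\le\Lambda$.
\item[(L)] \emph{Lattice:} $\nu^x$ is carried by $\Z-x$, and the bound in (C) holds for $|\theta|\le\pi$.
\end{itemize}
Type (P) allows a discrete noise and a vanishing variance.

We now fix one patch, with $m\in\{2s-1,2s\}$. We write $a\lesssim b$ for $a\le C\Lambda^Cb$, where $C$ depends only on $s$. Such bounds can be integrated with respect to $\lambda$. Note that $e^{-K/(8\Lambda)}\lesssim h^n$ for any $n$ depending only on $s$.

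For a function $B(x,t)$, let $\Op(B)$ be the distribution with Fourier transform $t\mapsto\int_Je^{itx}p(x)B(x,t)\dd x$. Put
\[
\|B\|_T=\max_{0\le k\le2}\ \sup_{t\in\Gamma_T}T^k\|\partial_t^kB(\cdot,t)\|_{\Cr^m(J)} ,
\]
so that $\|BB'\|_T\le C\|B\|_T\|B'\|_T$. We use the functions
\[
A_h(x,t)=\varphi(x,ht)^K,\qquad\beta_r(x,t)=\sum_\ell b_{r,\ell}(x)(it)^\ell,\qquad\beta_*(x,t)=\frac{(-\mu_2(x)t^2/2)^{R+1}}{(R+1)!},
\]
where $r\le R$ and $b_{r,\ell}(x)$ refers to the law $\nu^x$. By~\eqref{eq:cf}, $\Pi_h=\Op(A_h)$ is the contribution of the patch to the law of $X_h$. It is a positive measure of mass at most $1$. We shall compare it with $\sum_{r\le R}h^r\pi_r$, where
\[
\pi_r=\Op(\beta_r)=\sum_\ell(-\partial)^\ell(p\,b_{r,\ell}).
\]
Primitives are always chosen to vanish at $-\infty$.

\begin{Lemma}[One dyadic block]\label{lem:block}
The function $V=P_T\Op(B)$ satisfies $\|V\|_1+\|V\|_\infty\le CT^{-m}\|B\|_T$. Its primitive is bounded by $CT^{-m-1}\|B\|_T$.
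\end{Lemma}

\begin{proof}
Extend $a(x,t)=p(x)B(x,t)$ by zero for $x\notin J$. The derivatives of $p$ of order less than $m$ vanish at the endpoints of $J$, so $T^k\|\partial_t^ka(\cdot,t)\|_{\Cr^m}\le C\|B\|_T$ for $t\in\Gamma_T$ and $k\le2$. We have
\[
V(u)=\frac1{2\pi}\iint e^{it(x-u)}a(x,t)\eta_T(t)\dd x\dd t .
\]
For $T\ge2$, let $\widetilde a=a-S_{T/4}a$, the multiplier acting on $x$. Replacing $a$ by $\widetilde a$ does not change $V$, because $\chi(4t/T)=0$ on $\Gamma_T$. For $T=1$, let $\widetilde a=a$. In both cases, by the pointwise form of~\eqref{eq:LP},
\[
T^k|\partial_t^k\widetilde a(x,t)|\le CT^{-m}\|B\|_T\,(1+\dist(x,J))^{-2},\qquad k\le2 .
\]
Integrating by parts with the operator $1-T^2\partial_t^2$ gives
\[
|V(u)|\le CT^{-m}\|B\|_T\int\frac T{1+T^2(x-u)^2}\,\frac{\mathrm dx}{(1+\dist(x,J))^2},
\]
which proves the first claim. For $T\ge2$, the primitive of $V$ is given by the same integral as $V$ with $B/(-it)$ in place of $B$, and $\|B/t\|_T\le C\|B\|_T/T$. For $T=1$, it is bounded by $\|V\|_1$.
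\end{proof}

\begin{Lemma}[Expansion of the characteristic function]\label{lem:symbol}
$(a)$ If $hT^2\le1$, then
\[
\Big\|A_h-\sum_{r\le R}h^r\beta_r-h^{R+1}\beta_*\Big\|_T\lesssim h^sT^{s+1}+h^{R+1}T^{2R+1}+(hT^2)^{R+2}.
\]
$(b)$ If the patch is of type {\rm(C)} or {\rm(L)} and $h^{-1/2}<T\le h^{-1}$, then $\|A_h\|_T\lesssim(hT^2)^{-\lceil2s\rceil}$.
\end{Lemma}

\begin{proof}
In both parts $hT\le1$. Write $\varphi(x,ht)=1+u$, and let $v=\sum_{j=2}^{R+1}\mu_j(x)(iht)^j/j!$. By~\eqref{eq:patch},
\begin{equation}\label{eq:uv}
K\|u\|_T+K\|v\|_T\lesssim hT^2,\qquad K\|u-v\|_T\lesssim h^sT^{s+1}.
\end{equation}
Put $L=\lceil m\rceil+2$. If $0\le\tau\le1$, $0\le n\le K$, and $|1+\tau u|\le q\le1$ on $J\times\Gamma_T$, then
\begin{equation}\label{eq:power}
\|(1+\tau u)^n\|_T\le C(1+K\|u\|_T)^L\,q^{(n-L)_+}.
\end{equation}
To see this, note that each derivative entering the norm is a sum of terms $n(n-1)\cdots(n-j+1)(1+\tau u)^{n-j}$ multiplied by $j$ derivatives of $\tau u$, with $j\le L-1$. The H\"older seminorm costs at most one more factor, since $|z^k-z'^k|\le kq^{k-1}|z-z'|$ for $|z|,|z'|\le q$.

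$(a)$ Taylor's formula gives
\[
A_h=\sum_{j=0}^{R+1}\binom Kju^j+(R+2)\binom K{R+2}u^{R+2}\int_0^1(1-\tau)^{R+1}(1+\tau u)^{K-R-2}\dd\tau,
\]
the last term being absent if $K\le R+1$. Since $1+\tau u$ is a convex combination of $1$ and $\varphi$, \eqref{eq:power} applies with $q=1$. Hence the last term has norm $\lesssim(hT^2)^{R+2}$. By~\eqref{eq:uv}, replacing $u$ by $v$ in the finite sum costs $\lesssim h^sT^{s+1}$. Now
\[
\sum_{j=0}^{R+1}\binom Kjv^j=\sum_{j=0}^{R+1}\frac{(v/h)^j}{j!}\prod_{0\le k<j}(1-kh)
\]
is a polynomial in $h$ and $it$. Its coefficients have $\Cr^m(J)$ norm $\lesssim1$, and its monomials $h^r(it)^\ell$ satisfy $\ell\le2r$. By~\eqref{eq:b}, those with $r\le R$ add up to $\sum_{r\le R}h^r\beta_r$. The one with $(r,\ell)=(R+1,2R+2)$ is $h^{R+1}\beta_*$. The others with $r=R+1$ have norm $\lesssim h^{R+1}T^{2R+1}$, and those with $r\ge R+2$ have norm $\lesssim(hT^2)^{R+2}$.

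$(b)$ Here $T\ge2$ and $hT/2\le|ht|\le2$ on $\Gamma_T$. So~\eqref{eq:power} applies with $\tau=1$, $n=K$ and $q=\exp(-h^2T^2/(4\Lambda))$. As $q^{-L}\le e^{L/4}$, it gives $\|A_h\|_T\lesssim(hT^2)^L\exp(-hT^2/(4\Lambda))$, which implies the claim.
\end{proof}

\subsection{Weak error}

\begin{Proposition}[Bias error (III): optimal order]\label{prop:III}
Let $s>1$ and $R=\lceil s\rceil-1$, and let $c_r$ be given by~\eqref{eq:c}.

\noindent$(a)$ Assume $(H_{s,2s-1})$ on $I$, each patch being of type {\rm(C)} or {\rm(P)}. Then $c_0,\dots,c_R$ are continuous on $I$ and
\[
F_{X_h}(x)=F_{X_0}(x)+\sum_{r=1}^Rc_r(x)h^r+O(h^s),
\]
uniformly on compact subsets of $I$, and uniformly on $\R$ if $I=\R$.

\noindent$(b)$ Assume $(H_{s,2s})$ on $\R$, each patch being of type {\rm(A)} or {\rm(P)}. Then $c_0',\dots,c_R'$ are integrable and, uniformly over Borel functions $f$ with $|f|\le1$,
\[
\E[f(X_h)]=\E[f(X_0)]+\sum_{r=1}^Rh^r\int f(x)c_r'(x)\dd x+O(h^s).
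\]
$(c)$ Assume $(H_{s,2s})$ on $\R$, each patch being of type {\rm(B)}. Then
\[
\Big\|f_{X_h}-f_{X_0}-\sum_{r=1}^Rc_r'h^r\Big\|_\infty=O(h^s).
\]
\end{Proposition}

\begin{proof}
We first work on one patch, with $K\ge4$. For a distribution $e$, let $\mathsf N(e)$ denote the uniform norm of its primitive in case $(a)$, its total variation norm in case $(b)$, and its uniform norm in case $(c)$. In all three cases, Lemma~\ref{lem:block} reads
\begin{equation}\label{eq:N}
\mathsf N(P_T\Op(B))\le CT^{-2s}\|B\|_T .
\end{equation}
Let $T_0$ and $T_1$ be the largest dyadic numbers not exceeding $h^{-1/2}$ and $h^{-1}$ respectively.

\smallskip\noindent\emph{Step 1: frequencies below $T_0$.} We show that, for a patch of any type,
\begin{equation}\label{eq:low}
\mathsf N\Big(S_{T_0}\Pi_h-\sum_{r\le R}h^r\pi_r\Big)\lesssim h^s .
\end{equation}
By~\eqref{eq:N} and Lemma~\ref{lem:symbol}$(a)$,
\begin{multline*}
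\mathsf N\Big(S_{T_0}\Big[\Pi_h-\sum_{r\le R}h^r\pi_r-h^{R+1}\Op(\beta_*)\Big]\Big)\\
\lesssim h^s\sum_{T\le T_0}\Big(T^{1-s}+T^{-1}(hT^2)^{R+1-s}+(hT^2)^{R+2-s}\Big)\lesssim h^s,
\end{multline*}
because $1<s\le R+1$. The term $\beta_*$ has been set apart because summing its blocks would lose a logarithm when $s=R+1$. Since $\Op(\beta_*)$ is a multiple of $\partial^{2R+2}(p\mu_2^{R+1})$, the second bound in~\eqref{eq:LP} gives directly
\[
h^{R+1}\mathsf N(S_{T_0}\Op(\beta_*))\lesssim h^{R+1}T_0^{2R+2-2s}\le h^s .
\]
Finally, $\pi_r$ (in case $(a)$, its primitive) has $\Cr^{2s-2r}$ norm $\lesssim1$, and $\pi_r$ is supported in $J$. The first bound in~\eqref{eq:LP} gives $h^r\mathsf N(\pi_r-S_{T_0}\pi_r)\lesssim h^rT_0^{2r-2s}\lesssim h^s$. This proves~\eqref{eq:low}.

\smallskip\noindent\emph{Step 2: frequencies between $T_0$ and $T_1$.} For a patch of type (C) or (L), \eqref{eq:N} and Lemma~\ref{lem:symbol}$(b)$ give
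\begin{equation}\label{eq:mid}
\mathsf N\big((S_{T_1}-S_{T_0})\Pi_h\big)\lesssim\sum_{T>T_0}T^{-2s}\lesssim h^s .
\end{equation}

\smallskip\noindent\emph{Step 3: frequencies above $T_1$.} For the types (C), (A) and (B), in the respective cases $(a)$, $(b)$ and $(c)$, we show that $\mathsf N(\Pi_h-S_{T_1}\Pi_h)\lesssim h^s$. Since $hT_1>1/2$, we have $|\varphi(x,ht)|\le e^{-1/(4\Lambda)}$ for $|t|\ge T_1$.

In case $(a)$, Lemma~\ref{lem:esseen} gives the bound $Ce^{-K/(8\Lambda)}$. In case $(c)$, Plancherel's theorem gives $\int|\varphi(x,\theta)|^2\dd\theta\le2\pi\Lambda$, and Fourier inversion gives the bound $K\Lambda e^{-(K-2)/(4\Lambda)}$.

In case $(b)$ we use the classical splitting of the absolutely continuous part. Fix $x$, and put $\nu=\nu^x$ and $n=\lfloor K/2\rfloor$. Then
\[
\nu^{*K}=(\nu-g)^{*n}*\nu^{*(K-n)}+\rho*g*\nu^{*(K-n)},\qquad\rho=\sum_{0\le j<n}(\nu-g)^{*j}*\nu^{*(n-1-j)}.
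\]
The first term has mass at most $e^{-n/\Lambda}$, and $\rho$ has mass at most $K$. The function $\psi=(\mathrm{Id}-S_{hT_1})(g*\nu^{*(K-n)})$ satisfies $\|\psi\|_2\le e^{-K/(8\Lambda)}$ by Plancherel's theorem, and $\int v^2|\psi(v)|\dd v\le CK\Lambda$. Thus, for every $M>0$,
\[
\|\psi\|_1\le\sqrt{2M}\,e^{-K/(8\Lambda)}+CK\Lambda M^{-2}.
\]
With $M=K^{s+1}$, it follows that $(\mathrm{Id}-S_{hT_1})\nu^{*K}$ has total variation $\lesssim h^s$. Taking the image by $v\mapsto x+hv$ and integrating against $p(x)\dd x$ proves the claim.

\smallskip\noindent\emph{Step 4: patches of type {\rm(P)}.} For these we replace Steps 2 and 3 by a direct proof that $\mathsf N(\Pi_h-S_{T_0}\Pi_h)\lesssim h^s$ in cases $(a)$ and $(b)$. Let $\bar\xi$ be the average of $K$ independent copies of $\xi$. Then $\Pi_h$ is the expectation of the image of $p(x)\dd x$ by $x\mapsto x+\bar\xi(x)$.

The derivatives of $\xi$ are centred, by dominated convergence. Let $n=\lceil m\rceil+2$ and $x_0\in J$. For $j\le n-1$ we have $\sup_J|\bar\xi^{(j)}|\le|\bar\xi^{(j)}(x_0)|+\int_J|\bar\xi^{(j+1)}|$. By the Marcinkiewicz--Zygmund and Minkowski inequalities, this has $L^{2n}$ norm $\lesssim\sqrt h$. So all these suprema are at most $1/2$ outside an event of probability $\lesssim h^n\le h^s$. This event contributes $\lesssim h^s$.

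Off this event, $x\mapsto x+\bar\xi(x)$ has derivative in $[1/2,3/2]$, and its inverse has derivatives of orders $1,\dots,\lceil m\rceil+1$ bounded by a constant. The image measure then has a density of $\Cr^m$ norm at most $C$, supported in an interval of length at most $2$. By~\eqref{eq:LP}, its contribution is at most $CT_0^{-2s}\lesssim h^s$.

\smallskip\noindent\emph{Step 5: summing the patches.} We have proved $\mathsf N(\Pi_h-\sum_{r\le R}h^r\pi_r)\lesssim h^s$ for every patch, and we integrate this with respect to $\lambda$. By~\eqref{eq:H}, the measures $\Pi_h$ integrate to $\E[\omega(Y);X_h\in\cdot\,]$. The functions $p\,b_{r,\ell}$ integrate to a $\Cr^m$ density of $\E[\omega(Y)b_{r,\ell}(Y);X_0\in\cdot\,]$, and this measure equals $q_{r,\ell}$ on $I$. If $I=\R$, then $\omega(Y)=1$ and the proof is complete. In case $(a)$ with $I\ne\R$, let $x$ be at distance at least $\delta$ from $\R\setminus I$. Then
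\[
\big|\E\big[(1-\omega(Y))(\un_{\{X_h\le x\}}-\un_{\{X_0\le x\}})\big]\big|\le\PP(|\Delta_h|\ge\delta),
\]
which is $O(h^s)$ by~\eqref{eq:tail}.
\end{proof}

Adding an independent standard Gaussian variable to each inner sample leaves $X_0$ unchanged and turns any patch of size $\Lambda$ into a patch of type (B) and size $C\Lambda$. After this modification, $(H_{s,2s-1})$ alone gives the expansion in $(a)$, with $\kappa_2+1$ in place of $\kappa_2$.

\subsection{Integer-valued inner samples}

Let $\mathcal B_k$ be the Bernoulli polynomials, so that $\mathcal B_0=1$ and $\mathcal B_1(u)=u-\frac12$. We write $\{u\}$ for the fractional part of $u$.

\begin{Proposition}[Bias error (IV): lattice case]\label{prop:IV}
Assume $(H_{s,2s-1})$ on $I$, each patch being of type {\rm(L)}. Then, uniformly on compact subsets of $I$,
\[
F_{X_h}(x)=\sum_{r,k\ge0,\ r+k\le R}\frac{(-1)^k}{k!}\,\mathcal B_k(\{Kx\})\,c_r^{(k)}(x)\,h^{r+k}+O(h^s).
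\]
If $x\in I$ and $K_0x\in\Z$, an expansion of the form~\eqref{WE} holds at $x$. If $K_0x\notin\Z$ and $f_{X_0}(x)>0$, no such expansion holds, even at first order.
\end{Proposition}

\begin{proof}
Consider one patch. Let $H_h$ and $e_r$ be the primitives of $\Pi_h$ and $\pi_r$, and put $G=S_{T_1}H_h$. The measure $\Pi_h$ is carried by $h\Z$ and $2T_1<\pi K$, so
\[
\Pi_h(\{jh\})-hG'(jh)=\frac1{2\pi}\int_{-\pi}^\pi e^{-ij\theta}\,\widehat\Pi_h(K\theta)\big(1-\chi(K\theta/T_1)\big)\dd\theta .
\]
The integrand vanishes for $|\theta|\le1/2$. For $1/2\le|\theta|\le\pi$ we have $|\widehat\Pi_h(K\theta)|\le e^{-K/(4\Lambda)}$, and the sums of $e^{-ij\theta}$ over finite intervals of integers are bounded. Hence $|H_h(x)-h\sum_{j\le Kx}G'(jh)|\lesssim h^s$.

Put $n=\lceil2s\rceil$. The Euler--Maclaurin formula gives
\[
\Big|h\sum_{j\le Kx}G'(jh)-\sum_{k=0}^n\frac{(-h)^k}{k!}\mathcal B_k(\{Kx\})G^{(k)}(x)\Big|\le Ch^n\|G^{(n+1)}\|_1 .
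\]
We have $\|P_T\Pi_h\|_1\le C$ for all $T$. For $T_0<T\le T_1$, Lemmas~\ref{lem:block} and~\ref{lem:symbol}$(b)$ give $\|P_T\Pi_h\|_1\lesssim(hT^2)^{-n}$. By Bernstein's inequality, $\|G^{(n+1)}\|_1\le C\sum_{T\le T_1}T^n\|P_T\Pi_h\|_1\lesssim h^{-n/2}$. So the right-hand side above is $\lesssim h^s$.

By~\eqref{eq:low}, \eqref{eq:mid} and~\eqref{eq:LP}, the function $G-\sum_{r\le R}h^rS_{T_0}e_r$ has uniform norm $\lesssim h^s$. Its Fourier transform is supported in $[-2K,2K]$. By Bernstein's inequality, we may therefore replace $h^kG^{(k)}$ by $\sum_{r\le R}h^{r+k}\partial^kS_{T_0}e_r$, with an error $\lesssim h^s$. As $\|e_r\|_{\Cr^{2s-2r}}\lesssim1$, \eqref{eq:LP} gives
\begin{align*}
h^{r+k}\|\partial^kS_{T_0}e_r-e_r^{(k)}\|_\infty&\lesssim h^{s+k/2}&&\text{if }r+k\le R,\\
h^{r+k}\|\partial^kS_{T_0}e_r\|_\infty&\lesssim h^{R+1}+h^{s+k/2}&&\text{if }r+k>R .
\end{align*}
This proves the expansion for one patch. We sum the patches as in Step~5 above, noting that $\E[(1-\omega(Y))\un_{\{X_0\le x\}}]$ is constant for $x\in I$.

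If $K_0x\in\Z$, then $\{Kx\}=0$ for all $h\in\Hr$. Otherwise $\{Kx\}$ has no limit along $K_0\N^*$. When $f_{X_0}(x)>0$, neither has the coefficient $c_1(x)+(\frac12-\{Kx\})f_{X_0}(x)$ of $h$.
\end{proof}

\subsection{Models with a transition density}\label{sec:ex}

In many applications $F(y,Z)$ has the law of $\mathsf g(\xi)$ under a probability measure $\mathsf p(y,\xi)\,\mathsf n(\mathrm d\xi)$, where $\mathsf p$ is a transition density and $\mathsf g$ is a Borel inner payoff. No regularity of $\mathsf g$ is needed.

\begin{Proposition}\label{prop:ex}
Let $n=\lceil2s\rceil$, $D\in L^{s+1}$ and $\sigma(Y)\in L^{2s}$. Let $I$ be a bounded open interval such that $\Sigma=\phi_0^{-1}(\bar I)$ is compact. Assume that, on an open neighbourhood $O$ of $\Sigma$, $Y$ has a density with $n-1$ continuous derivatives, $\mathsf p(\cdot,\xi)$ has $n$ continuous derivatives, and
\[
\int(1+|\mathsf g(\xi)|)^{s+1}\max_{|j|\le n}\sup_{y\in O}|\partial_y^j\mathsf p(y,\xi)|\,\mathsf n(\mathrm d\xi)<+\infty .
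\]
If $\nabla\phi_0\ne0$ on $\Sigma$, then $(H_{s,2s-1})$ holds on $I$. The patches can be chosen of type {\rm(C)} if $\limsup_{|\theta|\to\infty}|\varphi_y(\theta)|<1$ for each $y\in\Sigma$. They can be chosen of type {\rm(L)} if $\mathsf g$ is integer-valued and $|\varphi_y(\theta)|<1$ for $y\in\Sigma$ and $0<|\theta|\le\pi$.
\end{Proposition}

\begin{proof}
The function $\phi_0$ has $n$ continuous derivatives on $O$. Near each point of $\Sigma$, we complete $x=\phi_0(y)$ by $d-1$ of the coordinates, denoted by $y'$, into a chart onto a small box. Cover $\Sigma$ by finitely many such charts. Choose smooth functions $\omega_i\ge0$, compactly supported in them, such that $\omega=\sum_i\omega_i$ is at most $1$ and equals $1$ on $\Sigma$. A change of variables gives~\eqref{eq:H}, with $w=(i,y')$ and with $\lambda$ a multiple of Lebesgue measure (counting measure if $d=1$). Since $n-1\ge2s-1$, the multiple can be chosen so that $\|p_w\|_{\Cr^{2s-1}}\le1$.

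The bounds on the $\mu_j$ follow by differentiating under the integral. For $\varrho$, put $\mathsf r(z)=e^{iz}-\sum_{j\le R+1}(iz)^j/j!$, so that
\[
\varrho(x,\theta)=\int\mathsf r\big(\theta(\mathsf g(\xi)-x)\big)\,\mathsf p(y(x,w),\xi)\,\mathsf n(\mathrm d\xi).
\]
We have $|\mathsf r^{(j)}(z)|\le C|z|^{(s+1-j)_+}$ for all $j$. Hence, for $|\theta|\le2$, $k\le2$ and $j\le n$,
\[
|\partial_v^j\partial_\theta^k\,\mathsf r(\theta v)|\le C|\theta|^{s+1-k}(1+|v|)^{s+1}.
\]
Leibniz's rule now gives~\eqref{eq:patch}, with $\Lambda$ independent of $w$.

Under Cram\'er's condition, $\sup_{|\theta|\ge1}|\varphi_y(\theta)|<1$ for each $y\in\Sigma$. The law of $F(y,Z)$ is continuous in total variation, so this bound is uniform on the charts if they are small enough. The inequality $1-|\varphi_y(2\theta)|^2\le4(1-|\varphi_y(\theta)|^2)$ then gives $1-|\varphi_y(\theta)|^2\ge c\theta^2$ for $|\theta|\le1$. This proves (C). The same argument, starting from $1\le|\theta|\le\pi$, proves (L).
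\end{proof}

Both models of Section~\ref{sec:frame} satisfy these assumptions with type (C), for every $s$ and every bounded $I$ whose closure lies in $\phi_0(\R)$. Indeed $\phi_0'>0$, the transition density is Gaussian, and each $\nu_y$ has an absolutely continuous part. The digital payoff $F(y,z)=\un_{\{y+z>0\}}$ satisfies them with type (L).

\subsection{Optimality}

\begin{Proposition}\label{prop:opt}
Let $s>1$. In Proposition~\ref{prop:III}$(a)$:

\noindent$(a)$ the remainder $O(h^s)$ cannot be replaced by $o(h^s)$;

\noindent$(b)$ the smoothness index $2s-1$ cannot be lowered;

\noindent$(c)$ neither exponent in the conditions $D\in L^{s+1}$ and $\sigma(Y)\in L^{2s}$ can be lowered.
\end{Proposition}

\begin{proof}
For $(a)$ and $(b)$, let $F(y,z)=y+z$ with $Z$ standard Gaussian, so that $F_{X_h}(x)=\E[F_Y(x-\sqrt hZ)]$. If $Y$ has a compactly supported density in $\Cr^m$, a partition of unity shows that $(H_{s,m})$ holds on $\R$ with patches of type (B).

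$(a)$ If $s$ is an integer, take this density smooth. The coefficient of $h^s$ is then $F_Y^{(2s)}/(2^ss!)$, which is not identically zero. Otherwise, take a density in $\Cr^{2s-1}$ such that $F_Y(x)=\frac12+x+|x|^{2s}$ near $0$. Then $F_{X_h}(0)=\frac12+h^s\,\E[|Z|^{2s}]+O(h^n)$ for all $n$.

$(b)$ Let $1<m<2s-1$, and take a density that belongs to $\Cr^m$ but to no $\Cr^{m'}$ with $m'>m$. By Proposition~\ref{prop:I}$(b)$ with $r=0$ and $\zeta=1$, \eqref{Es} fails.

$(c)$ Let $s_0\in(\frac{s+1}2,s)$ be a non-integer, as close to $s$ as we wish. Let $F(y,z)=y_1+y_2z$, where $Y_1$ has a smooth density supported in $[-1,1]$ and is independent of $Y_2$. We consider two models.
\begin{itemize}
\item $Y_2=1$, and $Z$ is symmetric with $\PP(|Z|>v)=v^{-s_0-1}$ for $v\ge1$. Then $\sigma$ is constant, and $D\in L^q$ for all $q<s_0+1$.
\item $Z$ is standard Gaussian, and $\PP(Y_2>v)=v^{-2s_0}$ for $v\ge1$. Then $D\in L^{s+1}$, and $\sigma(Y)\in L^q$ for all $q<2s_0$.
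\end{itemize}
On $I=(\frac32,\frac52)$, \eqref{eq:H} holds with $\omega=0$ and $\lambda=0$. In both models $\PP(X_h>2)\ge\PP(\Delta_h>3)\ge ch^{s_0}$. In the first, this follows from the inequality $\PP(\Delta_h>3)\ge\frac14\PP(\max_{k\le K}|Z_k|>3K)$ for symmetric variables. In the second, $\Delta_h$ has the law of $\sqrt h\,Y_2Z$.

On the other hand, \eqref{eq:tail} gives $\PP(X_h>2)=O(h^{s'})$ for all $s'<s_0$. In an expansion of $\PP(X_h>2)$ in integer powers with remainder $O(h^s)$, the coefficients of order less than $s_0$ would therefore vanish. This would give $\PP(X_h>2)=o(h^{s_0})$, a contradiction.
\end{proof}

\end{document}
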